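\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}{\par\smallskip\noindent{\bf Proof.} }{\hfill{\bf Q.E.D.}\par\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{5.9in}\smallskip
\centerline{\bf #1}\smallskip\small #2\smallskip\end{minipage}}\end{center}}

\title{The Minimax Cost of Unequal Delays in Distributed Monotone Inclusions: An ADMM Based Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

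\begin{document}
\maketitle

\begin{abstract}
We determine how fast a master and $K$ asynchronous nodes can solve a monotone inclusion, such as a convex--concave saddle point problem or a monotone game. Node $k$ evaluates an $L_k$-Lipschitz operator, and only the sum of these operators has to be monotone. The reply that the master holds from node $k$ is at most $T_k$ iterations old. Messages may be lost or reordered and carry no time stamps. Suppose that $L_k$, $T_k$ and the operator values at the initial point are known, that this point is within distance $R$ of a solution, and that the dimension is unrestricted. We prove that the best expected residual that can be guaranteed after $N$ iterations is $R\sum_kL_k\min\{1,(T_k+1)/N\}$, up to universal constants. The upper bound is attained by a restarted, randomized variant of the asynchronous proximal ADMM. The lower bound holds for all randomized algorithms, already on saddle point problems, and uses a hypercube on which the delays of different nodes add up. We also give a deterministic algorithm for unbounded delays. Given time stamps and a bound on the average Lipschitz-weighted age of the replies, it achieves the corresponding rate for large $N$ up to a factor $O(\log^2N)$.
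\end{abstract}

\section{Introduction}
We study the inclusion problem
\begin{align}\label{eq:problem}
\mbox{find } x \mbox{ such that}\quad 0\in F(x)+B(x),\qquad F:=\sum_{k=1}^KF_k,
\end{align}
in a Euclidean space. The operator $F_k$ is $L_k$-Lipschitz and can be evaluated only by node $k$. The sum $F$ is monotone, although the components need not be. The operator $B$ is maximal monotone, and a master node can compute its resolvent. The quality of a point is measured by the residual $\res(x):=\mathrm{dist}(0,F(x)+B(x))$. Problem \eqref{eq:problem} covers convex--concave saddle point problems and monotone games. In primal-dual form it also covers the minimization of $\sum_k(g_k(x)+h_k(C_kx))+h(x)$, where the smooth terms $g_k$ have a convex sum and $h,h_1,\dots,h_K$ are convex, nonsmooth and proximable.

We use the partially asynchronous network \cite{bt} considered by Hong \cite{hong}. The master performs one iteration per clock period and never blocks. Links may lose or reorder messages. The only guarantee is that the reply held from node $k$ is at most $T_k$ iterations old. For nonconvex minimization, Hong showed that an asynchronous proximal ADMM (Async-PADMM) converges when each penalty $\rho_k$ is of order $L_k(T_k+1)^2$. In that condition each node pays for its own delay, weighted by its own Lipschitz constant. This suggests that a slow node need not set the pace of the whole system. Moreover, Async-PADMM without delays is the forward-reflected-backward method of Malitsky and Tam \cite{mt}, which solves \eqref{eq:problem}; see Section \ref{sec:prelim}. We therefore ask what the delay profile $(T_1,\dots,T_K)$ really costs for \eqref{eq:problem}.

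Much is known about asynchronous minimization; see, e.g., \cite{chang,mim}. Those analyses rest on descent or cocoercivity, and neither is available here. Asynchronous fixed point and projective splitting methods \cite{arock,ce,je} converge when the individual operators are nonexpansive or monotone, and optimistic methods with delayed feedback are analyzed in \cite{hsieh}. The round complexity of delayed methods for monotone variational inequalities is the subject of the recent paper \cite{delayvi}. The natural benchmark is to wait for all nodes and run an optimal synchronous method \cite{yr,coz}. With
\begin{align*}
\tau_k:=T_k+1,\qquad \tau_{\max}:=\max_k\tau_k,\qquad L:=\sum_kL_k,
\end{align*}
this gives a residual $O(RL\tau_{\max}/N)$ after $N$ iterations, where $R$ bounds the initial distance to a solution. We claim nothing new about the rate when all delays are equal. Sliding methods \cite{lo,kb} evaluate different operators at different frequencies by means of nested loops. The version for many operators in \cite{kb} takes each of them to be monotone, and its constant grows exponentially with their number. To our knowledge, no matching bounds are known for a general delay profile.

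In this paper we obtain such bounds. Put
\begin{align*}
\Lambda:=\sum_kL_k\tau_k,\qquad \Lambda_N:=\sum_kL_k\min\{\tau_k,N\}.
\end{align*}
Let $\mathcal{E}_N$ be the best expected residual that a randomized algorithm can guarantee after $N$ iterations, over all dimensions, problems and admissible delays. The algorithm is given $L_k$, $T_k$ and the values of the $F_k$ at the initial point. Theorems \ref{thm:upper} and \ref{thm:lower} show that, for every $K$, every profile $(L_k,T_k)$ and every $N\ge1$,
\begin{align}\label{eq:main}
\frac{1}{131}\,\frac{R\Lambda_N}{N}\;\le\;\mathcal{E}_N\;\le\;2800\,\frac{R\Lambda_N}{N}.
\end{align}
Thus the cost of asynchrony is the {\it Lipschitz-weighted mean} of the delays. For example, if the $L_k$ are equal and one node is $K$ times slower than the others, that node costs only a constant factor, whereas waiting for it costs a factor $K$. If the problem is $\mu$-strongly monotone with $\mu\le\min\{L/4,\Lambda/\tau_{\max}\}$, the optimal linear rate is $\exp(-\Theta(\mu N/\Lambda))$.

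Hong also asked about delays with finite moments but unbounded support. Section \ref{sec:unbounded} treats them for problem \eqref{eq:problem} by a second, deterministic algorithm, which uses time stamps and loses logarithmic factors. All our results require $F$ to be monotone. They allow nonconvex components but not a nonconvex total objective.

\section{The ADMM-based Framework}
\subsection{Preliminary}\label{sec:prelim}
The master starts with a point $x^0$ and the values $F_k(x^0)$; collecting these would take $\tau_{\max}$ additional iterations. At iteration $t=1,2,\dots$ it sends a query $q_k^t$ to each node $k$. It then observes $F_k(q_k^{t(k)})$, where $0\le t(k)\le t$ and $q_k^0:=x^0$. The index $t(k)$ is not revealed. An {\it algorithm} is any measurable, possibly randomized, rule that chooses the queries, and an output $\hat x$ after $N$ iterations, from earlier observations.

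Suppose $t-t(k)\le T_k$. If the master sends the same query $q$ to node $k$ for at least $\tau_k$ consecutive iterations, then the last observation is $F_k(q)$. We call this {\it holding} $q$.

Written for operators, Async-PADMM \cite{hong} broadcasts $q^t_k=x^t$ and performs
\begin{align}\label{eq:hong}
\begin{split}
0&\in B(x^{t+1})+\sum_k\big(\rho_k(x^{t+1}-x_k^t)-y_k^t\big),\\
x_k^{t+1}&=x^{t+1}-\big(F_k(x^{[t+1](k)})+y_k^t\big)/\rho_k,\\
y_k^{t+1}&=y_k^t+\rho_k(x_k^{t+1}-x^{t+1}).
\end{split}
\end{align}
We start it from $x_k^0=x^0$ and $y_k^0=-F_k(x^0)$. Then $y_k^t=-F_k(x^{t(k)})$. Let $\gamma:=1/\sum_k\rho_k$, $G^t:=\sum_kF_k(x^{t(k)})$ and $G^{-1}:=G^0$. Eliminating $x_k$ and $y_k$ gives
\begin{align}\label{eq:frb}
x^{t+1}=(I+\gamma B)^{-1}\big(x^t-\gamma(2G^t-G^{t-1})\big).
\end{align}
Without delays this is the method of \cite{mt}. A delay of one iteration destroys its convergence, whatever the penalty.

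\begin{proposition}
Let $K=1$, $B=0$, $F(x)=\mathrm{i}x$ on $\mathbb{C}\cong\R^2$, $t(1)=\max\{t-1,0\}$ and $x^0\ne0$. For every $\rho_1>0$, the iterates \eqref{eq:hong} fail to converge.
\end{proposition}
\begin{pf}
By \eqref{eq:frb}, $\sum_{t\ge1}(x^t-x^{t-1})r^{-t}=-\mathrm{i}\gamma x^0r^2/p(r)$, where $p(r)=r^3-r^2+2\mathrm{i}\gamma r-\mathrm{i}\gamma$. Convergence would force all zeros of $p$ into the open unit disk. Put $g=\gamma^2$. By the Schur--Cohn test, $g<1$ and the zeros of $(1-g)r^2-(1-2g)r+\mathrm{i}\gamma$ would also lie in that disk. The remaining steps of the test require $\gamma<1-g$, hence $g<0.4$, and
\begin{align*}
0>(1-2g)^2(1-g+g^2)-(1-3g+g^2)^2=g(1-g)(1-g-3g^2).
\end{align*}
The last expression is positive for $0<g<0.4$, a contradiction.
\end{pf}

\subsection{The Proposed Algorithm}
We keep the three formulas in \eqref{eq:hong} but change when and where they are applied. Let $P_k$ be the least power of two with $P_k\ge\tau_k$. The $m$th {\it frame} of node $k$ is the set of iterations $I_k^m:=\{mP_k+1,\dots,(m+1)P_k\}$, $m\ge0$. The master keeps two copies of the pair $(x_k,y_k)$. One is in use during a frame while the other is being refreshed. A copy is refreshed at an iterate drawn uniformly from the frame in which it was last used.

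\algbox{Algorithm 1. The Sampled Async-PADMM}{
{\bf Input:} a set $\cA$ of nodes, a maximal monotone $B'$, a point $z$ with the values $F_k(z)$, $k\in\cA$, and a length $n$ divisible by each $P_k$, $k\in\cA$.\\
S0) For $k\in\cA$ set $x_k^{(0)}=x_k^{(1)}=z$ and $y_k^{(0)}=y_k^{(1)}=-F_k(z)$.\\
S1) At iteration $t=1,\dots,n$, with $m_k$ defined by $t\in I_k^{m_k}$, compute $x^t$ from
\begin{align}\label{eq:x}
b^t:=\sum_{k\in\cA}\big(y_k^{(m_k)}+\rho_k(x_k^{(m_k)}-x^t)\big)\in B'(x^t).
\end{align}
S2) When $I_k^m$ ends, draw an index from it uniformly and independently. Let $p_k^m$ be the iterate with that index. Hold $p_k^m$ at node $k$ throughout $I_k^{m+1}$.\\
S3) When $I_k^{m+1}$ ends, set
\begin{align}\label{eq:xk}
x_k^{(m+2)}=p_k^m-\big(F_k(p_k^m)+y_k^{(m)}\big)/\rho_k,\qquad y_k^{(m+2)}=-F_k(p_k^m).
\end{align}
{\bf Output:} $\bar x=\frac1n\sum_{t=1}^nx^t$.}

To obtain a small residual, we restart Algorithm 1 with shorter runs and stronger regularization. Once a node is too slow for the current run, its operator is frozen at its last value.

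\algbox{Algorithm 2. The Restarted Scheme for Problem \eqref{eq:problem}}{
S0) Given $N\ge1$, let $S\ge-1$ be the largest integer with $2^{S+2}-2\le N$. For $s\ge0$ put $n_s=2^{S-s}$, $\lambda_s=101\Lambda_N/n_s$ and $\cA_s=\{k:\tau_k\le n_s\}$. Set $\cA_{-1}=\{1,\dots,K\}$, $B_{-1}=B$, $z_0=x^0$ and $s=0$.\\
S1) Define $B_s(x)=B_{s-1}(x)+\lambda_s(x-z_s)+\sum_{k\in\cA_{s-1}\setminus\cA_s}F_k(z_s)$.\\
S2) If $s=S+1$, {\bf output} the zero $\hat x$ of $B_s$.\\
S3) Run Algorithm 1 with input $(\cA_s,B_s,z_s,n_s)$, and call the result $z_{s+1}$.\\
S4) Hold $z_{s+1}$ for $n_s$ iterations to obtain $F_k(z_{s+1})$, $k\in\cA_s$. Increase $s$ and go to S1).}

Algorithm 2 takes $2\sum_{s=0}^Sn_s\le N$ iterations and does not need $R$. Each solution of \eqref{eq:x}, and the output, costs one resolvent of $B$. This remains true when $\cA_s$ is empty, because $B_s$ contains a positive multiple of the identity.

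\begin{remark}
{\it (Blocking and Delays)} The timetable is fixed in advance, so the master never blocks on a message. Because queries are held, the iterates do not depend on the actual delays. These may be chosen by an adversary who sees the whole run.
\end{remark}

\begin{remark}
{\it (Origins of the Ingredients)} Centering the local term at the point where the operator was evaluated is the idea behind Finito \cite{finito} and the delay-tolerant method of \cite{mim}. Lemma \ref{lem:one} below is a per-node form of the energy estimate in \cite{mt}. Accumulating regularizers to reduce a residual is due to Allen-Zhu \cite{az}; see \cite{cl} for minimax problems. The new element is the use of two copies with sampled frames. It lets every node run on its own clock while monotonicity is invoked only for the sum.
\end{remark}

\section{Convergence Analysis}
\noindent{\bf Assumption A.}
\begin{itemize}
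\item[A1.] (On the Problem) Each $F_k$ is $L_k$-Lipschitz on the whole space, with $L_k>0$. The sum $F$ is monotone and $B$ is maximal monotone. Problem \eqref{eq:problem} has a solution $x^*$ with $\|x^0-x^*\|\le R$.
\item[A2.] (On the Asynchrony) $t-t(k)\le T_k$ for all $t$ and $k$.
\item[A3.] (On the Algorithm) Algorithm 1 uses $\rho_k=2L_k$.
\end{itemize}
We use two standard facts. Adding an everywhere defined continuous monotone operator preserves maximal monotonicity. A maximal monotone operator that is strongly monotone has exactly one zero.

We begin with a single refresh. Fix a point $u$ and put $p_k^{-2}=p_k^{-1}=z$, so that $y_k^{(m)}=-F_k(p_k^{m-2})$ for all $m\ge0$. For the analysis, we apply \eqref{eq:xk} also to the last two frames of a run. Define
\begin{align*}
\phi_k^m(x)&:=\ip{F_k(x)+y_k^{(m)}+\rho_k(x_k^{(m)}-x)}{x-u},\\
V_k^m&:=L_k\big(\|x_k^{(m)}-u\|^2+\|x_k^{(m)}-p_k^{m-2}\|^2\big).
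\end{align*}

\begin{lemma}\label{lem:one}
Under Assumption A, $\phi_k^m(p_k^m)\le V_k^m-V_k^{m+2}$, however $p_k^m$ is chosen.
\end{lemma}
\begin{pf}
Write $a=x_k^{(m)}$, $a^+=x_k^{(m+2)}$, $p=p_k^m$ and $p^-=p_k^{m-2}$. By \eqref{eq:xk},
\begin{align*}
\phi_k^m(p)=\rho_k\ip{a-a^+}{p-u}=L_k\big(\|a-u\|^2-\|a^+-u\|^2-\|a-p\|^2+\|a^+-p\|^2\big).
\end{align*}
Also $\|a^+-p\|=\|F_k(p)-F_k(p^-)\|/\rho_k\le\frac12\|p-p^-\|$. Hence $2\|a^+-p\|^2\le\|a-p\|^2+\|a-p^-\|^2$. The last two terms in the bracket therefore add up to at most $\|a-p^-\|^2-\|a^+-p\|^2$.
\end{pf}

Sampling turns these separate estimates into one estimate along the iterates of the master.

\begin{lemma}\label{lem:run}
Let Assumption A hold. Suppose that $\sum_{k\in\cA}F_k+B'$ is $\mu$-strongly monotone with zero $u$. Then the output of Algorithm 1 satisfies
\begin{align*}
\E\|\bar x-u\|^2\le\frac{4\sum_{k\in\cA}L_k\tau_k}{\mu n}\,\|z-u\|^2.
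\end{align*}
\end{lemma}
\begin{pf}
The function $\phi_k^m$ and the iterates in $I_k^m$ are determined before $p_k^m$ is drawn. So
\begin{align*}
\E\sum_{t\in I_k^m}\phi_k^m(x^t)=P_k\,\E\,\phi_k^m(p_k^m)\le P_k\,\E\big(V_k^m-V_k^{m+2}\big).
\end{align*}
The frames of each node partition $\{1,\dots,n\}$. We sum over $m$ and $k$, using \eqref{eq:x}, $V_k^m\ge0$, $V_k^0=V_k^1=L_k\|z-u\|^2$ and $P_k\le2\tau_k$. This gives
\begin{align}\label{eq:regret}
\E\sum_{t=1}^n\Big\langle\sum_{k\in\cA}F_k(x^t)+b^t,\;x^t-u\Big\rangle\le4\sum_{k\in\cA}L_k\tau_k\,\|z-u\|^2.
\end{align}
Each term on the left is at least $\mu\|x^t-u\|^2$. Jensen's inequality completes the proof.
\end{pf}

\begin{theorem}\label{thm:upper}
Under Assumption A, for every $N\ge1$ the output of Algorithm 2 satisfies
\begin{align*}
\E\,\res(\hat x)\le2800\,R\Lambda_N/N.
\end{align*}
\end{theorem}
\begin{pf}
The choice of $S$ gives $N/8<n_0\le N$. Put $M_s:=\sum_{k\in\cA_s}F_k+B_s$. Then $M_{-1}=F+B$ and $M_s=M_{s-1}+E_s$, where
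\begin{align*}
E_s(x):=\lambda_s(x-z_s)+\sum_{k\in\cA_{s-1}\setminus\cA_s}\big(F_k(z_s)-F_k(x)\big).
\end{align*}
Every $k\notin\cA_s$ has $\min\{\tau_k,N\}\ge n_s$, so $\sum_{k\notin\cA_s}L_k\le\ell_s:=\Lambda_N/n_s$. Therefore $E_s$ is $100\ell_s$-strongly monotone and $102\ell_s$-Lipschitz, and $E_s(z_s)=0$. By induction, $M_s$ is maximal monotone and $100\ell_s$-strongly monotone for $s\ge0$. Let $u_s$ be its zero, and let $u_{-1}:=x^*$. Since $n_{S+1}=1/2$, the set $\cA_{S+1}$ is empty and $\hat x=u_{S+1}$.

We have $-E_s(u_s)\in M_{s-1}(u_s)$, and so $\ip{E_s(u_s)}{u_s-u_{s-1}}\le0$. It follows that
\begin{align*}
100\ell_s\|u_s-z_s\|^2&\le\ip{E_s(u_s)}{u_s-z_s}\le\ip{E_s(u_s)}{u_{s-1}-z_s}\\
&\le102\ell_s\|u_s-z_s\|\,\|u_{s-1}-z_s\|.
\end{align*}
That is,
\begin{align}\label{eq:move}
\|u_s-z_s\|\le1.02\,\|u_{s-1}-z_s\|.
\end{align}
Nodes in $\cA_s$ have $\tau_k\le N$, so $\sum_{k\in\cA_s}L_k\tau_k\le\Lambda_N$. For $s\le S$, Lemma \ref{lem:run}, applied conditionally on the earlier runs, gives $\E\|z_{s+1}-u_s\|^2\le0.04\,\E\|z_s-u_s\|^2$. Together with \eqref{eq:move} this yields
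\begin{align*}
\big(\E\|z_s-u_{s-1}\|^2\big)^{1/2}\le4^{-s}R,\qquad 0\le s\le S+1.
\end{align*}
Following the path $z_s,u_s,z_{s+1},u_{s+1},\dots,u_{S+1}$, we get
\begin{align*}
\E\|\hat x-z_s\|\le1.02\cdot4^{-s}R+2.02\sum_{j>s}4^{-j}R\le1.7\cdot4^{-s}R.
\end{align*}
Finally, $-\sum_{s=0}^{S+1}E_s(\hat x)\in(F+B)(\hat x)$. Hence
\begin{align*}
\E\,\res(\hat x)\le\sum_{s\ge0}102\,\frac{2^s\Lambda_N}{n_0}\cdot1.7\cdot4^{-s}R\le\frac{347R\Lambda_N}{n_0},
\end{align*}
and $n_0>N/8$ gives the claim.
\end{pf}

\begin{corollary}\label{cor:strong}
Let Assumption A hold, and let $F+B$ be $\mu$-strongly monotone with a known $\mu\le\Lambda/\tau_{\max}$. Repeating Algorithm 2 gives, within $N$ iterations, a point $\hat x$ with
\begin{align*}
\E\|\hat x-x^*\|\le R\,2^{-\lfloor\mu N/(5602\Lambda)\rfloor}.
\end{align*}
\end{corollary}
\begin{pf}
Since $\res(x)\ge\mu\|x-x^*\|$, a call with budget $\lceil5600\Lambda/\mu\rceil$ halves the expected distance to $x^*$. Holding its output for $\tau_{\max}$ iterations initializes the next call. The two together take at most $5602\Lambda/\mu$ iterations, because $1\le\tau_{\max}\le\Lambda/\mu$.
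\end{pf}

\begin{remark}\label{rem:det}
{\it (Monotone Components)} If each $F_k$ is monotone, randomization is unnecessary. Take $p_k^m$ to be the average of the iterates in $I_k^m$. Let $\tilde\phi_k^m$ be $\phi_k^m$ with $F_k(x)$ replaced by $F_k(u)$. This function is concave and at most $\phi_k^m$, so $\sum_{t\in I_k^m}\tilde\phi_k^m(x^t)\le P_k\phi_k^m(p_k^m)$. Thus \eqref{eq:regret} holds with $F_k(u)$ in place of $F_k(x^t)$. In run $s$ its terms are at least $\lambda_s\|x^t-u_s\|^2$, since $B_s$ is $\lambda_s$-strongly monotone and $-\sum_{k\in\cA_s}F_k(u_s)\in B_s(u_s)$. The proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:strong} then apply unchanged.
\end{remark}

\section{A Matching Lower Bound}
The usual hard instance is a chain whose coordinates must be discovered one after another \cite{ws,graph}. Giving a chain to all nodes with $\tau_k\ge\tau$ leads to the quantity $\tau\sum_{k:\tau_k\ge\tau}L_k$. This can be much smaller than $\Lambda$. For $L_k=2^{-k}$ and $\tau_k=2^k$ it is at most $2$, while $\Lambda=K$. We use a hypercube instead, and divide its directions among the nodes. A path between opposite vertices uses every direction, so the delays add up.

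Fix $N\ge1$ and $0<\mu\le L/4$. Shorter delays are admissible, so we replace each $\tau_k$ by $\min\{\tau_k,N\}$. Then $\Lambda=\Lambda_N\le NL$. We take $x^0=0$, $B=0$ and the constant delays $t(k)=\max\{0,t-\tau_k+1\}$.

\subsection{The Hypercube}
Let $n$ be the least even integer exceeding $3NL/\Lambda$, and put $\omega:=L/(2n)$. Then $n\le5NL/\Lambda$ and $\omega\ge\Lambda/(10N)$. Number the nodes so that $\tau_1\ge\dots\ge\tau_K$. Cut $[0,L/2)$ into consecutive intervals in two ways: with lengths $L_1/2,\dots,L_K/2$, and with $n$ equal lengths $\omega$. Let $a_{ki}$ be the length of the overlap of the $k$th interval of the first kind with the $i$th of the second. Thus $\sum_ia_{ki}=L_k/2$ and $\sum_ka_{ki}=\omega$. The vertices of the cube are the sets $S\subseteq\{1,\dots,n\}$. Define
\begin{align*}
\sigma_i:=\min\{\tau_k:a_{ki}>0\},\qquad \cV_t:=\Big\{S:\sum_{i\in S}\sigma_i\le t-1\Big\}.
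\end{align*}
We will see that $\cV_t$ contains the vertices that can be known at the start of iteration $t$.

\begin{lemma}\label{lem:far}
The family $\cV_{N+1}$ does not contain both a set and its complement.
\end{lemma}
\begin{pf}
Let $\tau(s)=\tau_k$ on the $k$th interval of the first kind. This function is nonincreasing, is at most $N$, and has integral $\Lambda/2$. For $i<n$ we have $\omega\sigma_i\ge\int_{i\omega}^{(i+1)\omega}\tau(s)\,ds$. Hence $\sum_i\sigma_i\ge\Lambda/(2\omega)-N=n\Lambda/L-N>2N$.
\end{pf}

Let $\{e_S\}$ be the standard basis of $\R^{2^n}$. For $i\notin S$ set $J_ie_S=e_{S\cup\{i\}}$ and $J_ie_{S\cup\{i\}}=-e_S$. The matrices $J_i$ are skew-symmetric, commute, and satisfy $J_i^2=-I$. Put
\begin{align*}
A:=\omega\sum_iJ_i,\qquad w:=\beta(\mu I+A)^{-1}e_\emptyset,
\end{align*}
where $\beta>0$ is chosen so that $\|w\|=0.9R$. The flow $e^{sA}$ carries each vertex exactly to the opposite one. This fact is known in quantum information as perfect state transfer \cite{pst}. It forces part of $w$ to lie far from $\emptyset$.

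\begin{lemma}\label{lem:mass}
We have $\big(\sum_{S\notin\cV_{N+1}}w_S^2\big)^{1/2}\ge0.45\,R\,e^{-16\mu N/\Lambda}$.
\end{lemma}
\begin{pf}
Since $e^{sA}=\prod_i(\cos(\omega s)I+\sin(\omega s)J_i)$ and $n$ is even,
\begin{align*}
\varphi(s):=\ip{e_\emptyset}{e^{sA}e_\emptyset}=\cos^n(\omega s)\ge0.
\end{align*}
With $s_0:=\pi/(2\omega)$, the orthogonal matrix $Q:=e^{s_0A}=\prod_iJ_i$ maps $e_S$ to $\pm e_{S^c}$. Skew-symmetry gives $(\mu I-A)^{-1}(\mu I+A)^{-1}=\frac1{2\mu}\int_\R e^{-\mu|s|}e^{sA}ds$. Therefore
\begin{align*}
\ip{w}{Qw}=\frac{\beta^2}{2\mu}\int_\R e^{-\mu|s-s_0|}\varphi(s)\,ds\ge e^{-\mu s_0}\,\frac{\beta^2}{2\mu}\int_\R e^{-\mu|s|}\varphi(s)\,ds=e^{-\mu s_0}\|w\|^2.
\end{align*}
Write $w=w'+w''$, with $w'$ supported on $\cV_{N+1}$ and $w''$ on the other vertices. By Lemma \ref{lem:far}, $\ip{w'}{Qw'}=0$. So $\ip{w}{Qw}=\ip{w''}{Qw}+\ip{w'}{Qw''}\le2\|w\|\|w''\|$. The claim follows from $s_0\le5\pi N/\Lambda<16N/\Lambda$.
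\end{pf}

\subsection{Hiding the Hypercube}
We now embed the cube at random in a large space and switch off edges on which the query is tiny, as in \cite{ws,graph}. The switch is made on a logarithmic scale, so that it barely affects monotonicity.

Let $x=(x',x'')\in\R^d\times\R^d$ with $d>2^n$. The {\it saddle operator} of a function $g$ is $(\nabla_{x'}g,-\nabla_{x''}g)$. Choose independent, uniformly random orthonormal families $\{u_S:|S|\mbox{ even}\}$ in the first factor and $\{u_S:|S|\mbox{ odd}\}$ in the second. Let $U$ have columns $u_S$. For an edge $e=\{S,S\cup\{i\}\}$, $i\notin S$, write $\xi=(\xi_1,\xi_2)=(\ip{u_S}{x},\ip{u_{S\cup\{i\}}}{x})$. Then $UJ_iU^Tx$ is the saddle operator of $\sum_e(-1)^{|S|+1}\xi_1\xi_2$, summed over the edges in direction $i$.

Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $0<\alpha<1$ define
\begin{align*}
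r(x):=\sqrt{1+\|x\|^2},\qquad \ell_e(x):=\ln\frac{\|\xi\|}{\alpha\,r(x)},\qquad \psi_e(x):=\chi(\alpha\ell_e(x))\,\xi_1\xi_2,
\end{align*}
with $\psi_e=0$ when $\xi=0$. This function is smooth. It equals $\xi_1\xi_2$ where $\|\xi\|\ge\alpha r(x)$, and it vanishes where $\|\xi\|\le\delta r(x)$, with $\delta:=\alpha e^{-1/\alpha}$. Let $\Phi_i$ be the saddle operator of $\sum_e(-1)^{|S|+1}\psi_e$, again summed over direction $i$.

Since $\|\xi\|\le r(x)$, we have $\|\nabla\ell_e\|\le2/\|\xi\|$ and $\|\nabla^2\ell_e\|\le2/\|\xi\|^2$. The product rule gives
\begin{align*}
\nabla^2\psi_e=\chi(\alpha\ell_e)\,\nabla^2(\xi_1\xi_2)+O(\alpha),\qquad \nabla\psi_e=\nabla(\xi_1\xi_2)+O(\alpha r(x)),
\end{align*}
with constants depending only on $\chi$. Edges in one direction are disjoint. Hence, for $\kappa:=c\,2^n\alpha$ with $c$ depending only on $\chi$:
\begin{itemize}
\item[a)] the Jacobian of $\Phi_i$ is within $\kappa$ of a skew-symmetric matrix of norm at most $1$;
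\item[b)] $\|\Phi_i(x)-UJ_iU^Tx\|\le\kappa\,r(x)$.
\end{itemize}
The hard instance is
\begin{align}\label{eq:hard}
F_k(x):=\frac{L_k}{L}(\mu x-\beta u_\emptyset)+\sum_{i=1}^na_{ki}\big(\Phi_i(x)+\kappa x\big).
\end{align}

\begin{theorem}\label{thm:lower}
Fix $(L_k,T_k)_{k\le K}$, $R>0$, $N\ge1$ and $0<\mu\le L/4$. For every randomized algorithm there are a problem and constant delays satisfying A1 and A2 for which
\begin{align}\label{eq:lower}
\E\|\hat x-x^*\|\ge\tfrac13R\,e^{-16\mu N/\Lambda_N}.
\end{align}
In this problem $B=0$, $F$ is $\mu$-strongly monotone, and each $F_k$ is the saddle operator of a smooth convex--concave function. For $\mu=\Lambda_N/(16N)$ we have $\E\,\res(\hat x)\ge R\Lambda_N/(131N)$.
\end{theorem}
\begin{pf}
Take $\alpha$ so small that $\kappa\le1/4$. By a), $\Phi_i+\kappa I$ is monotone and $\frac32$-Lipschitz. So $F_k$ in \eqref{eq:hard} is $L_k$-Lipschitz and $(\mu L_k/L)$-strongly monotone. It is a saddle operator, and monotonicity makes the underlying function convex--concave. By b) and the definition of $w$, the zero $x^*$ of $F$ satisfies
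\begin{align}\label{eq:close}
\mu\|x^*-Uw\|\le\|F(Uw)\|\le\kappa L\sqrt{1+R^2}.
\end{align}
In particular, $\|x^*\|\le R$ for small $\alpha$, uniformly in $d$ and $U$.

Consider a {\it truncated run} of the algorithm, with the same random seed. In it, a query issued at iteration $t$ is answered by \eqref{eq:hard} without the edges that have no endpoint in $\cV_t$. If $a_{ki}>0$ then $\sigma_i\le\tau_k$. Thus every edge that enters the reply of node $k$ has both endpoints in $\cV_{t+\tau_k}$. This reply can first influence the queries of iteration $t+\tau_k$. The initial values $F_k(0)$ involve only $u_\emptyset$. Regard $\hat x$ as a query at iteration $N+1$. By induction, the queries of the truncated run at iteration $t$ depend only on the seed and on $\{u_S:S\in\cV_t\}$.

Given these data, each $u_S$ with $S\notin\cV_t$ is uniform on the unit sphere of a subspace of dimension at least $d-2^n$. So $\E\ip{u_S}{q}^2\le\|q\|^2/(d-2^n)$ conditionally, for each such query $q$. By Markov's inequality and a union bound, the event
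\begin{align*}
|\ip{u_S}{q}|\le\tfrac12\delta\|q\|\quad\mbox{for all } t\le N+1,\ \mbox{all queries } q \mbox{ at iteration } t,\ \mbox{all } S\notin\cV_t
\end{align*}
has probability at least $1-4(KN+1)2^n/(\delta^2(d-2^n))$. On this event every omitted edge has $\|\xi\|<\delta r(q)$ and contributes nothing. The true run then coincides with the truncated run.

On the same event, project $\hat x-x^*$ onto the span of $\{u_S:S\notin\cV_{N+1}\}$. Lemma \ref{lem:mass} gives
\begin{align*}
\|\hat x-x^*\|\ge0.45Re^{-16\mu N/\Lambda}-\|x^*-Uw\|-2^{n/2}\delta\,\big(R+\|\hat x-x^*\|\big).
\end{align*}
By \eqref{eq:close}, we can choose $\alpha$, independently of $d$, so that this implies $\|\hat x-x^*\|\ge0.4Re^{-16\mu N/\Lambda}$. We then choose $d$ so that the event has probability at least $5/6$. This proves \eqref{eq:lower} on average over $U$, hence for some fixed $U$. The last claim follows from $\res(\hat x)\ge\mu\|\hat x-x^*\|$ and $48e<131$.
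\end{pf}

Theorems \ref{thm:upper} and \ref{thm:lower} prove \eqref{eq:main}. For $N\ge\tau_{\max}$, the exponent in \eqref{eq:lower} matches that of Corollary \ref{cor:strong} up to a constant.

\begin{remark}
{\it (Unreliable Links)} In the lower bound the delays are constant and may be known, and every query is answered in order. In the upper bound, node $k$ supplies one useful value per frame. Loss, reordering and the absence of time stamps therefore cost only a constant factor beyond the delays themselves.
\end{remark}

\section{Unknown and Unbounded Delays}\label{sec:unbounded}
Algorithm 1 builds the bounds $T_k$ into its timetable. We now give a method that simply broadcasts the current iterate and uses the replies in hand. Let $d_k^t\in\{1,\dots,t\}$ be the age of the reply of node $k$ when $x^t$ is computed. Stability comes from pulling $x^t$ toward moving averages of the past, one for each dyadic time scale.

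\algbox{Algorithm 3. The Multiscale Asynchronous Method}{
S0) Given $\Gamma>0$ and $H=2^m$, $m\ge0$, put $\rho=52\Gamma$. For $i=0,\dots,m$ set $\beta_i=2^{-i}$, $w_i=\beta_i/\sum_{j=0}^m\beta_j$ and $z_i^0=x^0$.\\
S1) At step $t\ge1$, with $G^t=\sum_kF_k(x^{t-d_k^t})$, compute $x^t$ from
\begin{align*}
b^t:=-G^t-\rho\sum_iw_i(x^t-z_i^{t-1})\in B(x^t).
\end{align*}
S2) Broadcast $x^t$, and set $z_i^t=\beta_ix^t+(1-\beta_i)z_i^{t-1}$ for all $i$.}

With $x^t:=x^0$ for $t\le0$, we have $\sum_iw_iz_i^{t-1}=\sum_{h\ge1}a_hx^{t-h}$, where $a_h:=\sum_iw_i\beta_i(1-\beta_i)^{h-1}$ and $\sum_ha_h=1$. Put $\eta:=1/(2H(m+1))$ and $\lambda:=1+\eta$. Since $\beta_i/2\le w_i\le\beta_i$ and $\eta\le\beta_i/2$,
\begin{align}\label{eq:kernel}
\sum_{h\ge1}a_h\lambda^h=1+\sum_i\frac{w_i\eta}{\beta_i-(1-\beta_i)\eta}\le1+2\eta(m+1)=1+\frac1H.
\end{align}
For vector sequences indexed by $\mathbb{Z}$, let $\ip{y}{e}_\lambda:=\sum_t\lambda^t\ip{y^t}{e^t}$ and $(D_hy)^t:=y^t-y^{t-h}$.

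The next lemma bounds the increments caused by an error $e$, with a constant that does not depend on $H$. Its proof applies monotonicity between pairs of different times, in the manner of Zames--Falb multipliers \cite{zf}.

\begin{lemma}\label{lem:gain}
Let $y,v,e$ vanish for $t\le0$, with $\|e\|_\lambda<\infty$. Suppose that for all $s,t\in\mathbb{Z}$,
\begin{align}\label{eq:system}
y^t-\sum_{h\ge1}a_hy^{t-h}+v^t=e^t,\qquad \ip{v^t-v^s}{y^t-y^s}\ge\frac1H\|y^t-y^s\|^2.
\end{align}
Then $\|D_1y\|_\lambda\le10\|e\|_\lambda$, $\|y\|_\lambda\le2H\|e\|_\lambda$ and $\|v\|_\lambda\le6H\|e\|_\lambda$.
\end{lemma}
\begin{pf}
Taking $s=0$ gives $(1+1/H)\|y^t\|\le\sum_ha_h\|y^{t-h}\|+\|e^t\|$. By \eqref{eq:kernel}, $\sum_ha_h\lambda^{h/2}\le(1+1/H)^{1/2}$. Young's convolution inequality on finite horizons now shows that $\|y\|_\lambda<\infty$.

In the weighted space, the shift is $\sqrt\lambda$ times a unitary operator. Hence all $D_h$ and their adjoints commute, and $\cM:=H^{-1}I+\sum_ha_hD_h^*D_h$ is bounded and self-adjoint. We have $2\ip{D_hy}{y}_\lambda=(1-\lambda^h)\|y\|_\lambda^2+\|D_hy\|_\lambda^2$. With \eqref{eq:system} and \eqref{eq:kernel}, this gives
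\begin{align*}
2\ip{e}{y}_\lambda\ge\Big(1-\sum_ha_h\lambda^h+\frac2H\Big)\|y\|_\lambda^2+\sum_ha_h\|D_hy\|_\lambda^2\ge\ip{y}{\cM y}_\lambda.
\end{align*}
The same argument applies to $(D_hy,D_hv,D_he)$, using \eqref{eq:system} with $s=t-h$. It gives $2\ip{D_he}{D_hy}_\lambda\ge\ip{D_hy}{\cM D_hy}_\lambda$. Adding these inequalities with weights $1/H$ and $a_h$, we obtain $2\ip{e}{\cM y}_\lambda\ge\|\cM y\|_\lambda^2$. Therefore
\begin{align}\label{eq:M}
\|\cM y\|_\lambda\le2\|e\|_\lambda.
\end{align}
This proves the bound on $y$, because $\cM\succeq H^{-1}I$. The bound on $v$ follows from $\|v\|_\lambda\le\|e\|_\lambda+(1+\sqrt2)\|y\|_\lambda$.

Under the Fourier transform of $(\lambda^{t/2}y^t)$, the operator $D_h$ becomes multiplication by $1-\lambda^{h/2}\zeta^h$, $|\zeta|=1$. Put $\nu=|1-\zeta|\in[0,2]$. Since $|1-\lambda^{h/2}\zeta^h|\ge|1-\zeta^h|$, the symbol of $\cM-H^{-1}I$ is at least
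\begin{align*}
\sum_ha_h|1-\zeta^h|^2=\sum_iw_i\frac{(2-\beta_i)\nu^2}{\beta_i^2+(1-\beta_i)\nu^2}\ge\sum_i\frac{\beta_i\nu^2}{2(\beta_i^2+\nu^2)}.
\end{align*}
If $\nu\ge1/H$, some $i$ has $\beta_i\le\nu\le2\beta_i$, and its term is at least $\nu/5$. So for every $\nu$, the quantity $|1-\sqrt\lambda\,\zeta|\le\nu+1/H$ is at most five times the symbol of $\cM$. Parseval's identity and \eqref{eq:M} give the bound on $D_1y$.
\end{pf}

We also need the Hardy--Littlewood maximal inequality \cite{hl}. If $c_1,c_2,\ldots\ge0$ and $c_t^*:=\max_{1\le j\le t}\frac1j\sum_{s=t-j+1}^tc_s$, then $\|c^*\|_2\le2\|c\|_2$.

\begin{theorem}\label{thm:multi}
Let A1 hold, let $F+B$ be $\mu$-strongly monotone, and let $H\ge\rho/\mu$. Suppose that at each step $t\le N$ the ages satisfy
\begin{align}\label{eq:ages}
\sum_kL_kd_k^t\le\Gamma,\qquad \max_kd_k^t\le H.
\end{align}
They may otherwise be arbitrary and may depend on the iterates. With $\theta_N:=\exp(-N/(5H(m+1)))$, Algorithm 3 satisfies
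\begin{align*}
\|x^N-x^*\|\le6H^{3/2}\theta_NR,\qquad \res(x^N)\le18\rho H^{3/2}\theta_NR.
\end{align*}
\end{theorem}
\begin{pf}
For the analysis, continue the run after step $N$ with the implicit choice $G^t=F(x^t)$. This is possible because $F+B$ is maximal monotone. For $t\ge1$ define
\begin{align*}
y^t=x^t-x^*,\qquad v^t=\frac{F(x^t)+b^t}{\rho},\qquad e^t=\frac{F(x^t)-G^t}{\rho}+\Big(\sum_{h\ge t}a_h\Big)(x^0-x^*),
\end{align*}
and set all three to zero for $t\le0$. Then \eqref{eq:system} holds, since $0\in(F+B)(x^*)$ and $\mu/\rho\ge1/H$.

We have $\sum_{h\ge t}a_h\le(1-1/H)^{t-1}$ and $\lambda(1-1/H)\le1$. So the second part of $e$ has weighted norm at most $\sqrt{\lambda H}R$. The first part vanishes for $t>N$, and thus $\|e\|_\lambda<\infty$.

Let $c_t=\lambda^{t/2}\|x^t-x^{t-1}\|$ for $t\ge1$. By Lemma \ref{lem:gain}, $\|c\|_2\le\|D_1y\|_\lambda+\sqrt\lambda R\le10\|e\|_\lambda+\sqrt\lambda R$. For $t\le N$, condition \eqref{eq:ages} and $\lambda^{H/2}\le e^{1/4}<1.3$ give
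\begin{align*}
\lambda^{t/2}\|F(x^t)-G^t\|\le1.3\sum_kL_k\sum_{s=t-d_k^t+1}^tc_s\le1.3\,\Gamma c_t^*.
\end{align*}
By the maximal inequality, the first part of $e$ has weighted norm at most $2.6\,\Gamma\|c\|_2/\rho=\|c\|_2/20$. Altogether,
\begin{align*}
\|e\|_\lambda\le\tfrac12\|e\|_\lambda+\sqrt\lambda\,\big(\tfrac1{20}+\sqrt H\big)R.
\end{align*}
As $\lambda\le3/2$, we conclude that $\|e\|_\lambda\le3\sqrt HR$. The claims now follow from Lemma \ref{lem:gain}, $\res(x^N)\le\rho\|v^N\|$ and $\lambda^{-N/2}\le e^{-0.4\eta N}=\theta_N$.
\end{pf}

Under A2, condition \eqref{eq:ages} holds with $\Gamma=\Lambda$ and any $H\ge\tau_{\max}$, and no time stamps are needed. If $\mu\tau_{\max}\le\Lambda$, we may take $H=\Theta(\Lambda/\mu)$. The exponent is then within a factor $O(\log H)$ of that in \eqref{eq:lower}.

Without A2, suppose that replies carry the index of their query point. The master can then test \eqref{eq:ages} at each iteration. When the test fails, it takes no step and broadcasts the same point again. Let $\hat d_k^{\,t}:=t-[t-1](k)$ be the age measured in iterations, including skipped ones.

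\begin{corollary}\label{cor:unbounded}
Let A1 hold, let $H=2^m\ge\Gamma/\min_kL_k$, and let $N\ge10H(m+1)\ln(24H^{5/2})$. Run Algorithm 3 with skipping for $N$ iterations, with $B(x)$ replaced by $B(x)+(\rho/H)(x-x^0)$. If
\begin{align}\label{eq:mean}
\frac1N\sum_{t=1}^N\sum_kL_k\hat d_k^{\,t}\le\frac\Gamma2,
\end{align}
then the last iterate $\hat x$ satisfies $\res(\hat x)\le104\,\Gamma R/H$ for the original problem. For large $N$, the largest admissible $H$ gives $\res(\hat x)=O(\Gamma R\log^2N/N)$.
\end{corollary}
\begin{pf}
By \eqref{eq:mean}, at least $N/2$ iterations have $\sum_kL_k\hat d_k^{\,t}\le\Gamma$, and hence $\max_k\hat d_k^{\,t}\le H$. An age measured in steps is at most the age measured in iterations. So the number $j$ of steps taken is at least $N/2$, and $\theta_j\le1/(24H^{5/2})$.

The regularized operator is $(\rho/H)$-strongly monotone. Its zero $u$ satisfies $\ip{x^0-u}{u-x^*}\ge0$, and so $\|u-x^0\|\le R$. Theorem \ref{thm:multi} gives
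\begin{align*}
\res(\hat x)\le18\rho H^{3/2}\theta_jR+\frac\rho H\big(R+6H^{3/2}\theta_jR\big)\le\frac{2\rho R}{H},
\end{align*}
which is the claim.
\end{pf}

\begin{remark}
{\it (Random Delays)} Suppose that the ages are random, with $\E\,\hat d_k^{\,t}\le\bar\tau_k$ for all $t$. Take $\Gamma=(2/p)\sum_kL_k\bar\tau_k$ with $0<p<1$. By Markov's inequality, \eqref{eq:mean} holds with probability at least $1-p$. Neither independence nor bounded support is required.
\end{remark}

\section{Conclusion}
For monotone inclusions with known delay bounds, the minimax expected residual in unrestricted dimension is $R\sum_kL_k\min\{1,(T_k+1)/N\}$, up to universal constants. A sampled and restarted form of Async-PADMM attains it, with penalties $\rho_k=2L_k$. A deterministic multiscale method comes within logarithmic factors for large $N$, and with time stamps it needs only a bound on the average weighted age. Two questions remain open. We do not know whether a deterministic algorithm can match \eqref{eq:main} when the components are not individually monotone. We also do not know whether the logarithms in Corollary \ref{cor:unbounded} are necessary.

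\end{document}
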